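\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{An elementary proof of the statistical guarantees\\
for sketched ordinary least-squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider a least-squares problem with $n$ observations and $p$ covariates
that is solved from $r$ rows drawn by leverage-score sampling. The main theorem
of Raskutti and Mahoney bounds the worst-case error and the residual efficiency
by $1+O(p/r)$, and the prediction efficiency by $O(n/r)$, once
$r\gtrsim p\log p$. We give a short proof, with smaller constants in these
bounds, that uses nothing beyond the spectral theorem and Markov's inequality.
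One variance calculation controls all three criteria. The difficult step, a
lower bound on the sketched Gram matrix, comes from applying a scalar
inequality to the eigenvectors of a rank-one update. No matrix concentration
theorem is quoted, and neither the Golden--Thompson inequality nor Lieb's
theorem is needed. The same lemmas also handle sub-Gaussian and Hadamard
projections.
\end{abstract}

\section{Introduction}

Sketching replaces a large regression problem by a small random one. The result
can be judged algorithmically, by its fit to the data at hand, or
statistically, by its mean-squared error under a linear model. Raskutti and
Mahoney~\cite{RM} compared these two perspectives and showed that a small
sketch preserves residuals far better than it preserves predictions. In this
paper, we prove their main theorem from first principles.

\subsection{Overview of the problem}

Let $X\in\R^{n\times p}$ have rank $p<n$, let $Y\in\R^n$, and let
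$S\in\R^{r\times n}$ be a sketching matrix. The full and sketched
least-squares estimators are
\[
\beta_{OLS}=X^\dagger Y,\qquad \beta_S=(SX)^\dagger SY .
\]
They are compared through three ratios, defined in
Section~\ref{sec:criteria}: the worst-case error $C_{WC}$, the prediction
efficiency $C_{PE}$, and the residual efficiency $C_{RE}$.

\subsection{Prior results}

Theorem~1 of~\cite{RM}, which we take as the main theorem of that paper,
concerns re-scaled row sampling from a mixture that gives weight $1-\theta$ to
the leverage scores. It asserts that if
$r\ge \frac{Cp}{1-\theta}\log\frac{C'p}{1-\theta}$, then with probability at
least $0.7$ the sketch preserves rank and
\begin{equation}\label{eq:RM}
C_{WC}\le 1+12\frac pr,\qquad C_{PE}\le 44\frac nr,\qquad
C_{RE}\le 1+44\frac pr .
\end{equation}
Here $r\le n$ is a standing assumption. Two features of the proof
in~\cite{RM} are missing from the printed statement. First, the response $Y$ in
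the worst-case bound is fixed before $S$ is drawn. Second, the error terms
carry a factor $1/(1-\theta)$. We keep both, and we show in
Section~\ref{sec:lower} that the statement is false without either one.

That proof combines three estimates. With $U$ an orthonormal basis for the
range of $X$, it quotes a lower bound on $\sigma_{\min}(SU)$
from~\cite{DMMS}, quotes a matrix multiplication bound from~\cite{DKM}, and
computes $\E\|U^TS^TS\|_F^2$ from multinomial moments.

The depth lies in the first estimate, a matrix concentration inequality that
goes back to Rudelson~\cite{Rud}. Its usual proofs rest on the
Golden--Thompson inequality~\cite{AW,O10} or on Lieb's concavity
theorem~\cite{T12}. Golden--Thompson is the easier of the two, and its standard
proofs need the Lie product formula together with inequalities for traces of
long matrix products~\cite{FT}. Both tools can be avoided. One route uses
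exchangeable pairs, a mean value trace inequality and a differential
inequality~\cite{MJCFT}. Another uses symmetrization and a matrix Khintchine
inequality~\cite{T16}.

\subsection{Our approach and main results}

We make two simplifications.

The first is a direct proof of the one noncommutative fact that is needed,
namely a bound on how much $\tr e^{-A}$ decreases when $vv^T$ is added to $A$.
If $y$ is an eigenvector of $A+vv^T$ with eigenvalue $\lambda$, then
\[
vv^Ty=(\lambda I-A)y .
\]
On this vector, the update acts like a matrix that commutes with $A$. A scalar
inequality therefore suffices, and the argument involves no limits, derivatives
or matrix convexity.

The second is to subtract the full fit from the sketched fit before taking any
norm. All three criteria then depend on a single matrix $T$, and the two
statistical bounds follow by summing the estimate for a fixed response over the
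coordinate vectors. This removes the third estimate of~\cite{RM} altogether.

Section~\ref{sec:framework} states three lemmas, and Section~\ref{sec:main}
states the theorems. The complete proof of the main theorem consists of
Appendices~\ref{app:aux} and~\ref{app:one}.

\subsection{Additional related work}

Several parts of the argument are standard, and we reprove them only to be
self-contained. Pairing a singular value bound with a bound on the sketched
residual is the method of Drineas, Mahoney, Muthukrishnan and
Sarl\'os~\cite{DMMS}. The variance calculation is that of~\cite{DKM}. The
decomposition through $T$ is well known; see~\cite[Lemma~5.1]{EW}. Tracking a
trace exponential one sample at a time is due to Ahlswede and
Winter~\cite{AW}.

Our Lemma~\ref{lem:trace} is a weak consequence of Golden--Thompson. The
contribution is its direct proof, which we have not found in the literature.
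The closest idea we know is the passage from scalar inequalities to traces in
the inequalities of Peierls and Klein (see~\cite{Car}), which is also used
in~\cite{MJCFT}. For projections, we borrow the Hadamard flattening step
of~\cite{AC} and a variant of Oliveira's Gaussian smoothing idea~\cite{O16}.
We claim no new rates. Finer analyses of sketched regression may be found
in~\cite{DL,EW,NGDL,WGM}.

\section{General framework and structural results}
\label{sec:framework}

In this section, we recall the criteria of~\cite{RM} and state the lemmas that
control them. Throughout, $U\in\R^{n\times p}$ has orthonormal columns spanning
the range of $X$, and
\[
P=I-UU^T,\qquad G=U^TS^TSU .
\]
Vector norms are Euclidean, and $\preceq$ is the semidefinite order.

\subsection{The statistical and algorithmic criteria}
\label{sec:criteria}

In the statistical setting, $Y=X\beta+\epsilon$ with $\E\epsilon=0$ and
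$\E\epsilon\epsilon^T=I$. With expectations over $\epsilon$ alone,
\[
C_{PE}(S)=\frac{\E_\epsilon\|X(\beta_S-\beta)\|^2}
               {\E_\epsilon\|X(\beta_{OLS}-\beta)\|^2},
\qquad
C_{RE}(S)=\frac{\E_\epsilon\|Y-X\beta_S\|^2}{\E_\epsilon\|Y-X\beta_{OLS}\|^2}.
\]
The denominators are $\|UU^T\|_F^2=p$ and $\|P\|_F^2=n-p$. In the algorithmic
setting, $Y$ is an arbitrary fixed vector and
\[
C_{WC}(S;Y)=\frac{\|Y-X\beta_S\|^2}{\|Y-X\beta_{OLS}\|^2}.
\]
If $PY=0$ and $S$ preserves rank, then both residuals vanish and we set this
ratio to $1$.

\subsection{Structural results on sketching matrices}

The first lemma reduces all three criteria to one second moment and the event
\[
\mathcal E=\{\lambda_{\min}(G)\ge 0.9\}.
\]

\begin{lemma}\label{lem:struct}
Let $K>0$, and let $S$ be a random matrix such that
\begin{equation}\label{eq:second}
\E\|U^TS^TSz\|^2\le \frac Kr\|z\|^2
\quad\text{for every fixed $z$ with $U^Tz=0$}.
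\end{equation}
Fix $Y\in\R^n$ and $a,b>0$. With probability at least
$\Prob(\mathcal E)-\frac54\left(\frac1a+\frac1b\right)$, we have
$\rank(SU)=p$ and
\[
C_{WC}(S;Y)\le1+\frac{aK}{r},\qquad
C_{PE}(S)\le1+\frac{bK}{r}\cdot\frac{n-p}{p},\qquad
C_{RE}(S)\le1+\frac{bK}{r}.
\]
\end{lemma}

The next lemma is the key step. Iterating it gives Lemma~\ref{lem:tail}, which
bounds $\Prob(\mathcal E)$.

\begin{lemma}\label{lem:trace}
For every symmetric $A\in\R^{p\times p}$ and every $v\in\R^p$,
\[
\tr e^{-A-vv^T}\le
\tr e^{-A}-\Big(1-\tfrac54\|v\|^2\Big)\,v^Te^{-A}v .
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $x_1,\dots,x_r$ be independent copies of a random vector $x\in\R^p$ with
$\E[xx^T]=I$ and $\E[\|x\|^2xx^T]\preceq KI$. For $0<\delta<1$,
\[
\Prob\Big\{\lambda_{\min}\Big(\frac1r\sum_{t=1}^r x_tx_t^T\Big)\le1-\delta\Big\}
\le p\exp\Big(-\frac{\delta^2r}{5K}\Big).
\]
\end{lemma}

\noindent
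The three lemmas are proved in Appendix~\ref{app:aux}.

\section{Main theoretical results}
\label{sec:main}

\subsection{Random sampling methods}

Let $u_i^T$ be the $i$th row of $U$, and let $\ell_i=\|u_i\|^2$ be its leverage
score. For $0\le\theta<1$ and any probability vector $q$, put
$p_i=(1-\theta)\ell_i/p+\theta q_i$. The matrix $S_R$ has $r$ independent rows,
each equal to $e_i^T/\sqrt{rp_i}$ with probability $p_i$. The following is the
main theorem; it is proved in Appendix~\ref{app:one}.

\begin{theorem}\label{thm:one}
Fix any $X$ and $Y$, and let $r\ge\frac{500\,p}{1-\theta}\log(40p)$. With
probability greater than $0.7$, we have $\rank(S_RU)=p$ and
\begin{align*}
C_{WC}(S_R;Y)&\le 1+\frac{6\,p}{(1-\theta)r},\\
C_{PE}(S_R)&\le 1+\frac{20\,(n-p)}{(1-\theta)r},\\
C_{RE}(S_R)&\le 1+\frac{20\,p}{(1-\theta)r}.
\end{align*}
\end{theorem}

The sample size condition follows from that of~\cite{RM} with $C=500$ and
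$C'=40$. For $r\le n$ and every $\theta\le\frac12$, the conclusion
gives~\eqref{eq:RM} with the constants exactly as printed. For every
$\theta<1$, it gives~\eqref{eq:RM} with the necessary factor $1/(1-\theta)$
restored.

\subsection{Random projection methods}

The same lemmas apply to the two projection schemes of~\cite{RM}. These
extensions play no part in the proof of Theorem~\ref{thm:one}.

Let the entries of $\sqrt r\,S_{SGP}$ be independent copies of a variable $\xi$
with mean $0$, variance $\sigma^2>0$ and $\E\xi^4\le3\sigma^4$. This fourth
moment bound is also used in the proof of Theorem~3 of~\cite{RM}, and it holds
for Gaussian and Rademacher entries. The next result is proved in
Appendix~\ref{app:two}.

\begin{theorem}\label{thm:two}
There is an absolute constant $C_0$ such that, for $r\ge C_0p$, the conclusion
of Theorem~\ref{thm:one} with $\theta=0$ holds for $S_{SGP}$.
\end{theorem}

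These bounds imply those in Theorem~3 of~\cite{RM}. The condition printed there
is $r\ge c'\log n$, which cannot suffice because preserving rank requires
$r\ge p$.

Next, let $S_{Had}=S_{Unif}HD$. Here $H$ is orthogonal with entries
$\pm n^{-1/2}$, $D$ is diagonal with independent uniform signs, and $S_{Unif}$
independently samples $r$ rows uniformly with replacement and scales them by
$\sqrt{n/r}$. The next result is proved in Appendix~\ref{app:three}.

\begin{theorem}\label{thm:three}
Fix any $X$ and $Y$, and let $r\ge1000\,p\log(80np)\log(40p)$. With probability
greater than $0.8$, we have $\rank(S_{Had}U)=p$ and
\[
C_{WC}(S_{Had};Y)\le1+\frac{20p}{r},\quad
C_{PE}(S_{Had})\le1+\frac{20(n-p)}{r},\quad
C_{RE}(S_{Had})\le1+\frac{20p}{r}.
\]
\end{theorem}

For $n\ge4$ this implies Theorem~4 of~\cite{RM}, where the labels PE and RE are
interchanged. The error bounds there have an extra factor $\log(np)$, which the
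authors expected to be removable.

\subsection{Lower bounds}
\label{sec:lower}

The following examples, all with $p=1$, explain the form and scope of our
statements.

\begin{itemize}
\item \emph{The response must be fixed before the sketch.}
Let $X=(1,\dots,1)^T$, $\theta=0$ and $r<n$. Given $S_R$, let $Y$ be the
indicator of the $m\le r$ distinct sampled rows. Then $\beta_S=1$ and
$\beta_{OLS}=m/n$, so $C_{WC}(S_R;Y)=n/m\ge n/r$. Hence, for $n>r+12$, the
event $\sup_YC_{WC}(S_R;Y)\le1+12/r$ never occurs.

\item \emph{The factor $1/(1-\theta)$ is necessary.}
Let $X=(1,\dots,1,0)^T$ and $q=e_n$, and let $N$ count the draws among the
first $n-1$ rows. If $N=0$, rank is lost. Otherwise $\beta_S$ is a weighted
average of at most $N$ responses, so its variance is at least $1/N$ and
$C_{PE}\ge(n-1)/N$. By Markov's inequality, $N\le2(1-\theta)r$ with probability
at least $\frac12$. On that event, either rank is lost or
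$C_{PE}\ge n/(4(1-\theta)r)$. This contradicts~\eqref{eq:RM} for every $r$ once
$1-\theta<1/176$.

\item \emph{Re-scaling is necessary.}
Theorem~2 of~\cite{RM} is a separate claim about sampling without re-scaling
when $k$ rows carry most of the leverage. We do not prove it, and it needs
further hypotheses. Take $X=(1,2,0,\dots,0)^T$ and $k=2$. As $r\to\infty$, that
estimator tends to $(Y_1+8Y_2)/17$, whatever the value of $n$. So $C_{PE}$
tends to $325/289$, as does $C_{WC}$ for $Y=(2,-1,0,\dots,0)^T$. The printed
bounds tend to $0$ and $1$, respectively.
\end{itemize}

\section{Discussion and conclusion}

The algorithmic and statistical criteria measure the same matrix $T$. The
worst-case error measures it on one residual vector. The two efficiencies
measure its squared Frobenius norm, divided by $n-p$ for residuals and by $p$
for predictions, and this accounts for the gap between the rates $p/r$ and
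$n/r$. The only other ingredient is a lower bound on the sketched Gram matrix,
for which the eigenvalue equation of a rank-one update is enough. The price of
the elementary argument is a constant: the exponent in Lemma~\ref{lem:tail} has
$5$ where the matrix Chernoff bound for $\|x\|^2\le K$ has $2$~\cite{T12}.

\appendix

\section{Auxiliary Results}
\label{app:aux}

\subsection{Proof of Lemma~\ref{lem:struct}}

Put $T=G^{-1}U^TS^TSP$ on $\mathcal E$, and $T=0$ otherwise. On $\mathcal E$,
the matrix $SU$ has rank $p$, and the normal equations give
$X\beta_S=UG^{-1}U^TS^TSY$. Substituting $Y=UU^TY+PY$ yields
\[
X\beta_S=U(U^T+T)Y,\qquad \|Y-X\beta_S\|^2=\|PY\|^2+\|TY\|^2 .
\]
Note that $PU=0$ and $TU=0$. Under the linear model, it follows that
$PY=P\epsilon$, $TY=T\epsilon$ and $X(\beta_S-\beta)=U(U^T+T)\epsilon$. Also
$\|U^T+T\|_F^2=p+\|T\|_F^2$. Hence, on $\mathcal E$,
\[
C_{WC}(S;Y)=1+\frac{\|TY\|^2}{\|PY\|^2},\qquad
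C_{PE}(S)=1+\frac{\|T\|_F^2}{p},\qquad
C_{RE}(S)=1+\frac{\|T\|_F^2}{n-p}.
\]
Since $0.9^{-2}<\frac54$, applying~\eqref{eq:second} to $z=PY$ gives, for every
fixed $Y$,
\[
\E\|TY\|^2\le\frac{5K}{4r}\|PY\|^2 .
\]
Summing over $Y=e_1,\dots,e_n$ gives $\E\|T\|_F^2\le\frac{5K}{4r}(n-p)$. By
Markov's inequality, the events $\|TY\|^2>\frac{aK}r\|PY\|^2$ and
$\|T\|_F^2>\frac{bK}r(n-p)$ have probabilities at most $\frac5{4a}$ and
$\frac5{4b}$. A union bound finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:trace}}

Put $B=vv^T$ and $c=1/(2+2\|v\|^2)$. Since $B^2=\|v\|^2B$, we have
$(I+B)(I-2cB)=I$. For every real $d$,
\begin{equation}\label{eq:scalar}
(1+d)(1-2cd)\le e^d(1-cd)^2 .
\end{equation}
Indeed, the factors on the left cannot both be negative. If one is negative,
the claim is trivial. If neither is, multiply $1+d\le e^d$ by
$1-2cd\le(1-cd)^2$.

Let $y$ be a unit eigenvector of $A+B$ with eigenvalue $\lambda$, and put
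$M=\lambda I-A$. Then $My=By$, so
\begin{align*}
1=\langle (I+B)y,\,(I-2cB)y\rangle
 &=\langle (I+M)y,\,(I-2cM)y\rangle\\
 &\le\langle (I-cM)y,\,e^{M}(I-cM)y\rangle\\
 &=e^{\lambda}\,\langle (I-cB)y,\,e^{-A}(I-cB)y\rangle ,
\end{align*}
where the inequality is~\eqref{eq:scalar} applied to each eigenvalue of the
symmetric matrix $M$. Multiply by $e^{-\lambda}$ and sum over an orthonormal
eigenbasis of $A+B$ to get
\[
\tr e^{-A-B}\le\tr\big[(I-cB)e^{-A}(I-cB)\big]
=\tr e^{-A}-\big(2c-c^2\|v\|^2\big)\,v^Te^{-A}v .
\]
The lemma follows because $2c\ge1-\|v\|^2$, $c^2\le\frac14$ and
$v^Te^{-A}v\ge0$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $\eta=2\delta/(5K)$ and $A_t=\eta\sum_{j\le t}x_jx_j^T$. Apply
Lemma~\ref{lem:trace} with $A=A_{t-1}$ and $v=\sqrt\eta\,x_t$, and average over
$x_t$. The two moment assumptions give
\[
\E\big[\tr e^{-A_t}\mid x_1,\dots,x_{t-1}\big]
\le\big(1-\eta+\tfrac54K\eta^2\big)\tr e^{-A_{t-1}}
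\le e^{-\eta(1-\delta/2)}\tr e^{-A_{t-1}} .
\]
Since $A_0=0$, we get $\E\tr e^{-A_r}\le p\,e^{-\eta r(1-\delta/2)}$. On the
event in the lemma, $\tr e^{-A_r}\ge e^{-\eta r(1-\delta)}$. By Markov's
inequality, that event has probability at most
$p\,e^{-\eta r\delta/2}=p\,e^{-\delta^2r/(5K)}$. \qed

\section{Proof of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:one}}
\label{app:one}

Put $K=p/(1-\theta)$, so that $\ell_i\le Kp_i$. In particular, $u_i=0$ whenever
$p_i=0$. The rows of $\sqrt r\,S_R$ are independent copies $s_t^T$ of $s^T$,
where $s=e_i/\sqrt{p_i}$ with probability $p_i$. Put $x=U^Ts$ and
$x_t=U^Ts_t$. Then
\[
\E[xs^T]=\sum_i u_ie_i^T=U^T,\qquad \E[xx^T]=I,\qquad \|x\|^2\le K,\qquad
\E(s^Tz)^2\le\|z\|^2 .
\]
Since $G=\frac1r\sum_tx_tx_t^T$, Lemma~\ref{lem:tail} with $\delta=0.1$ gives
$\Prob(\mathcal E^c)\le p\,e^{-r/(500K)}\le\frac1{40}$.

If $U^Tz=0$, then $U^TS^TSz=\frac1r\sum_tx_t(s_t^Tz)$ is an average of
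independent vectors with mean $U^Tz=0$. Therefore
\begin{equation}\label{eq:var}
\E\|U^TS^TSz\|^2=\frac1r\,\E\big[\|x\|^2(s^Tz)^2\big],
\end{equation}
which is at most $\frac Kr\|z\|^2$. Now apply Lemma~\ref{lem:struct} with $a=6$
and $b=20$. The failure probability is at most
$\frac1{40}+\frac54\left(\frac16+\frac1{20}\right)=\frac{71}{240}<0.3$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}
\label{app:two}

Scaling $S$ does not change $\beta_S$, so assume $\sigma=1$. Let $s^T$ be a row
of $\sqrt r\,S$, and put $x=U^Ts$. For all $u,z\in\R^n$,
\begin{equation}\label{eq:four}
\E\big[(s^Tu)^2(s^Tz)^2\big]
=\|u\|^2\|z\|^2+2(u^Tz)^2+(\E\xi^4-3)\sum_iu_i^2z_i^2 ,
\end{equation}
and the last term is nonpositive. Summing over the columns $u$ of $U$ gives
$\E[\|x\|^2(s^Tz)^2]\le p\|z\|^2$ when $U^Tz=0$. Since $\E[ss^T]=I$,
identity~\eqref{eq:var} applies, and~\eqref{eq:second} holds with $K=p$.

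It remains to show that $\Prob(\mathcal E^c)\le\frac1{40}$. For a fixed unit
vector $w$, the variable $w^Tx$ has second moment $1$ and, by~\eqref{eq:four},
fourth moment at most $3$. Lemma~\ref{lem:tail} in dimension one gives
$\Prob\{w^TGw\le0.95\}\le e^{-r/6000}$. Hence, for a standard Gaussian vector
$g\in\R^p$ independent of $S$,
\[
\Prob\{g^T(G-0.95I)g\le0\}\le e^{-r/6000}.
\]
Let $\mathcal F=\mathcal E^c\cap\{\tr G\le80p\}$, and condition on an $S$ in
$\mathcal F$. In an eigenbasis of $G$ with $\lambda_1<0.9$,
\[
g^T(G-0.95I)g\le-0.05\,g_1^2+\sum_{j\ge2}\lambda_jg_j^2 .
\]
By Markov's inequality, the sum is at most $160p$ with probability at least
$\frac12$. Independently, $g_1^2\ge3200p$ with probability at least
$e^{-C_1p}$, for an absolute constant $C_1$. When both occur, the right side is
nonpositive. Thus $\Prob(\mathcal F)\le2e^{C_1p-r/6000}\le\frac1{80}$ if $C_0$
is large enough. Finally, $\E\tr G=p$ gives
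$\Prob\{\tr G>80p\}\le\frac1{80}$. Apply Lemma~\ref{lem:struct} with $a=6$ and
$b=20$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}
\label{app:three}

Given $D$, the rows of $\sqrt r\,S$ are independent copies of $s^T$, where
$s=\sqrt n\,DH^Te_i$ with $i$ uniform. Since $\E[ss^T\mid D]=I$,
identity~\eqref{eq:var} holds for $x=U^Ts$ conditionally on $D$, and hence
unconditionally. Unconditionally, $s$ is a vector of independent uniform signs.
So~\eqref{eq:four} again gives~\eqref{eq:second} with $K=p$.

Each entry $Z$ of $\sqrt n\,HDU$ is a sum of independent signs whose
coefficients have unit Euclidean norm. Hoeffding's inequality gives
$\Prob\{Z^2>t\}\le2e^{-t/2}$. Take $t=2\log(80np)$ and a union bound over the
$np$ entries. Except with probability $\frac1{40}$ over $D$, we then have
$\|x\|^2\le2p\log(80np)$ for every $i$. For each such $D$,
Lemma~\ref{lem:tail} with $\delta=0.1$ gives
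$\Prob(\mathcal E^c\mid D)\le\frac1{40}$. Apply Lemma~\ref{lem:struct} with
$K=p$ and $a=b=20$. The failure probability is at most
$\frac1{20}+\frac18<0.2$. \qed

\end{document}
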